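\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\TT}{\mathcal{T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\supp}{supp}

\title{Gap-free Frank-Wolfe Oracles over Planar Support Sets\\ and an Efficient Approximation Scheme for Planar $k$-MST}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
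\maketitle

\begin{abstract}
We study the \textit{linear minimization oracle} (LMO) that Frank-Wolfe (FW) methods need over graph-structured support sets. It asks for a heaviest set of $s$ vertices forming at most $g$ connected components. For planar graphs on $d$ vertices, we give a randomized algorithm that finds a set at least as heavy, with at most $(1+\eps)s$ vertices and $(1+\eps)g$ components, in time $2^{\poly(1/\eps)}d^{\mathcal{O}(1)}$. With this oracle, FW attains its exact-oracle rate, without an error floor or a dilation of the feasible set. The algorithm also yields the first efficient polynomial-time approximation scheme for $k$-MST in edge-weighted planar graphs, where the previous running time was $d^{\mathcal{O}(1/\eps)}$. The proof decomposes a solution into connected pieces with at most four terminals each, regardless of $\eps$.
\end{abstract}

\section{Introduction}

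Our starting point is the graph-structured convex optimization (GSCO) problem of Zhou and Sun \cite{ZS},
\begin{equation}\label{eq:gsco}
\min_{\bm x\in\mathbb{R}^d} f(\bm x),\quad\text{subject to }\bm x\in\DD(C,\MM).
\end{equation}
Here $f$ is convex, and $\DD(C,\MM)$ is the convex hull of the vectors of norm at most $C$ supported on a member of $\MM$. The model $\MM=\MM(\GG,s,g)$ consists of the sets of at most $s$ vertices that induce at most $g$ components in a graph $\GG$. For images, $\GG$ is a planar grid.

Each Frank-Wolfe (FW) step for \eqref{eq:gsco} calls a \textit{linear minimization oracle} (LMO), which must find a maximum-weight member of $\MM$. This is NP-hard. Zhou and Sun argued that the usual gap-approximate oracles are unavailable too, and used a $\delta$-approximate \textit{dual maximization oracle} (DMO) instead. Their general guarantees either contain an error floor proportional to $(1-\delta)/\delta$ or allow iterates in $\DD/\delta$. The oracle in their experiments \cite{HIS} has $\delta=\sqrt{1/14}$ and returns up to $2s+g$ vertices. Since some enlargement of the support is already accepted, it is natural to ask:

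\begin{center}
\textit{On planar graphs, does an arbitrarily small enlargement of the support close the gap,\\ in a running time whose exponent is independent of the enlargement?}
\end{center}

\paragraph{Our contributions.} We show that it does. For $g=1$, the question contains the planar $k$-MST problem: find a shortest tree spanning $k$ vertices. A polynomial-time approximation scheme (PTAS) for this problem was long open. Le \cite{Le} recently obtained one with running time $d^{\mathcal{O}(1/\eps)}$. We obtain an \textit{efficient} PTAS (EPTAS), in which $\eps$ does not appear in the exponent of $d$.

\begin{itemize}
\item We give a $(1+\eps)$-approximation for planar $k$-MST, and for its weighted quota version, in randomized time $2^{\poly(1/\eps)}d^{\mathcal{O}(1)}$. In particular, the ratio $1+(\log d)^{-\Omega(1)}$ is attainable in polynomial time.
\item In the same time, we compute an LMO with no gap over a $(1+\eps)$-enlarged model. For $g\ge 1/\eps$, we also obtain a $(1-\mathcal{O}(\eps))$-approximate DMO that stays in the original model.
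\item We deduce exact-oracle rates for FW-type methods and for graph-structured linear sensing.
\end{itemize}

\subsection{Related work}

\paragraph{$k$-MST.} Garg \cite{Garg} gave a $2$-approximation in general graphs. Arora \cite{Arora} and Mitchell \cite{Mitchell} gave approximation schemes in the Euclidean plane. For planar graphs, Cohen-Addad \cite{CA} gave a quasi-polynomial scheme. Embeddings into graphs of polylogarithmic treewidth followed \cite{CLPP,Chang}. The closest work is that of Le \cite{Le}, who reduced the treewidth to $\mathcal{O}(\log d/\eps)$ and derived randomized PTASes for planar and minor-free graphs. Dynamic programming is exponential in this treewidth, which puts $1/\eps$ in the exponent. We do not use such an embedding.

\paragraph{Efficient schemes in planar graphs.} Steiner tree has an EPTAS \cite{BKM}, and its spanner method extends to prize-collecting variants \cite{Bateni}. That method first constructs a subgraph whose cost is proportional to the optimum. This step is the obstacle when the vertices to be connected must also be chosen; see the discussion in \cite{CEK}.

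\paragraph{Connections with other methods.} We use color coding \cite{AYZ,NSS}, sparse covers \cite{BLT}, shortest-path separators \cite{LT} and exponential shifts \cite{MPX,MPVX}. The distinction between sparse and dense parts of a solution follows Bartal, Gottlieb and Krauthgamer \cite{BGK}. Charging non-flat parts to the growth of length across scales is inspired by Jones's traveling salesman theorem \cite{Jones} and by the notion of excess in orienteering \cite{Blum}. The new ingredient is a decomposition in which both the number of terminals and the number of separator paths of a piece are absolute constants.

\section{Preliminaries}

This section fixes notation and recalls three tools. \textit{The proofs of our results appear in the appendix.}

\paragraph{Notations and setup.} The input is a planar graph $\GG$ on $[d]$ with vertex weights $w\ge0$, and $w(S)=\sum_{v\in S}w(v)$. Edges have unit length unless stated otherwise. For a subgraph $Q$, we write $|Q|$ for its number of edges. Distances, balls $B(v,r)$ and diameters are always measured in the ambient graph. Arithmetic operations and sampling an exponential random variable take unit time. Constants in $\mathcal{O}(\cdot)$ are absolute.

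\parag{Graph-structured support sets.} We write $\MM(s,g)$ for $\MM(\GG,s,g)$, where $1\le g\le s\le d$, and put
\[
\MM^+=\MM((1+\eps)s,(1+\eps)g),\qquad \DD=\DD(C,\MM(s,g)),\qquad \DD^+=\DD(C,\MM^+).
\]
Since $\max_{\bm v\in\DD}\langle\bm z,\bm v\rangle=C\max_{S\in\MM(s,g)}\|\bm z_S\|_2$, the LMO amounts to maximizing $w(S)$ for $w(i)=z_i^2$. We denote $\max_{S\in\MM(s,g)}w(S)$ by $\mathrm{OPT}$.

\paragraph{Known tools.} Let $G$ be a connected planar graph on $n$ vertices.

\begin{fact}[Shortest-path separators \cite{LT}]\label{fact:lt}
Given a breadth-first search (BFS) tree of $G$, one can compute in polynomial time a tree decomposition with the following properties. Its tree $\TT$ has $\mathcal{O}(n)$ nodes and maximum degree three. Each bag is a union of three root paths of the BFS tree. Every vertex and edge is assigned to a node whose bag contains it, and each node receives at most three vertices.
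\end{fact}

The nodes are the faces of a triangulation of $G$, joined by the duals of the non-tree edges. A \textit{wedge} is a subtree $W$ of $\TT$ with at most three boundary edges, that is, edges with exactly one end in $W$. We write $[W]$ for the set of vertices assigned to $W$. The \textit{boundary paths} of $W$ are the at most nine root paths in the bags at the inner ends of its boundary edges. By the definition of a tree decomposition,
\begin{equation}\label{eq:wedge}
\text{a connected subgraph meeting bags both inside and outside $W$ meets a boundary path of $W$.}
\end{equation}

\begin{fact}[Sparse partitions \cite{BLT}]\label{fact:sp}
There is a constant $c_0$ such that, for each $r>0$, one can compute in polynomial time a partition $\Pi_r$ of $V(G)$ into parts of diameter at most $c_0r$, with every ball of radius $2r$ meeting at most $c_0$ parts.
\end{fact}

Indeed, \cite{BLT} gives clusters of diameter $\mathcal{O}(r)$ such that each ball of radius $2r$ lies in a cluster and each vertex lies in $\mathcal{O}(1)$ clusters. Assign $v$ to a cluster containing $B(v,2r)$. Then every cluster used in $B(x,2r)$ contains $x$.

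\begin{fact}[Universal families \cite{NSS}]\label{fact:univ}
For finite sets $X,\Sigma$ and an integer $q$, there is a family of $(2|\Sigma|)^{\mathcal{O}(q)}\log(2|X|)$ maps $X\to\Sigma$ such that every map defined on at most $q$ elements of $X$ extends to a member. The family is computable in time $(2|\Sigma|)^{\mathcal{O}(q)}|X|^{\mathcal{O}(1)}$.
\end{fact}

\section{Graph-structured LMOs on planar graphs}

Let $\eps\in(0,1)$. Each algorithm in this section runs in time $2^{\poly(1/\eps)}d^{\mathcal{O}(1)}$ and succeeds with probability at least $1/2$. Repeating it and keeping the best output reduces the failure probability exponentially.

\subsection{Connected supports}

\begin{theorem}[Main theorem]\label{thm:main}
Given a vertex-weighted planar graph and a budget $b_0$, one can find a connected subgraph with at most $(1+\eps)b_0$ edges that is at least as heavy as every connected subgraph with at most $b_0$ edges.
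\end{theorem}

\begin{corollary}[EPTAS for planar $k$-MST]\label{cor:kmst}
Given a planar graph with nonnegative edge lengths and vertex weights, and an attainable quota $k$, one can find a tree of weight at least $k$ whose length is at most $1+\eps$ times the minimum.
\end{corollary}

\subsection{The $g$-subgraph model}

\begin{theorem}[Gap-free oracle]\label{thm:oracle}
For every planar graph and all $s,g$, one can find $S\in\MM^+$ with $w(S)\ge\mathrm{OPT}$.
\end{theorem}

For $g<1/\eps$, the set $S$ has at most $g$ components. One may instead give up a little weight and keep the sparsity.

\begin{corollary}[DMO without extra vertices]\label{cor:dmo}
One can find $S\in\MM(s,g+1)$ with $w(S)\ge(1-\eps)\mathrm{OPT}$. If $g\ge1/\eps$, one can find $S\in\MM(s,g)$ with $w(S)\ge(1-2\eps)\mathrm{OPT}$.
\end{corollary}

\begin{remark}
With zero-one weights, Theorem \ref{thm:main} approximates Steiner tree, and for $\eps<1/d$ it solves that problem exactly. Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, it cannot hold for all graphs \cite{BP}, and its dependence on $1/\eps$ cannot be polynomial \cite{GJ}.
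\end{remark}

\section{The approximation scheme}

A tree can be assembled from subtrees that share single vertices, so connectivity alone needs few terminals. The difficulty is that two subtrees may claim the same weight. We prevent this by giving them disjoint \textit{regions}. A subtree may pass through any vertex, but collects weight only inside its region.

\paragraph{Parameters.} We may assume that $\GG$ is connected, $d\ge4$ and $b_0\le d$. For a sufficiently large absolute constant $K$, set
\[
\theta=10^{-3},\quad p=\lceil K(1/\eps+\log_2\log_2 d)\rceil,\quad a=p^2,\quad A=a^8,\quad J=\lceil\log_2d\rceil+1.
\]
No hidden constant depends on $K$. Note that $2^{\poly(p)}\le2^{\poly(1/\eps)}d^{\mathcal{O}(1)}$.

Let $G$ be obtained by replacing each edge of $\GG$ with a path of $m=\theta^{-p-1}$ edges. New vertices have weight zero, and $G$ has $n\le3md$ vertices. Stage $j$ has scale and resolution
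\[
\Delta_j=\theta^{\,j-J-p},\qquad \rho_j=\Delta_{j+p}=\theta^p\Delta_j .
\]
Thus $\Delta_0\ge\diam G$, and a set of diameter at most $\Delta_J<m$ contains at most one original vertex.

\subsection{Decomposing a solution}

Fix a stage $0\le j<J$, and abbreviate $\Delta=\Delta_j$ and $\rho=\rho_j$.

\begin{definition}[Pieces and splits]
A \textit{piece} $(Q,Z)$ is a connected subgraph $Q$ of $G$ with a set $Z\subseteq V(Q)$ of one to four \textit{terminals}. It \textit{fits stage $j$} if $\diam Q\le\Delta_j$ and no three terminals are pairwise within distance $\Delta_{j+1}$.

A \textit{split} of $(Q,Z)$ is a list of pieces $(Q_i,Z_i)$, called its children, such that the $Q_i$ cover the edges of $Q$, the $Z_i$ cover $Z$, and the intersection graph of the $Z_i$ is connected. Its \textit{price} is $\sum_i|Q_i|-|Q|$.
\end{definition}

\begin{definition}[Content and sparsity]
The \textit{content} $H(Q)$ is the minimum of $\sum_X\diam X$ over all families of vertex sets $X$ of diameter at most $\rho$ such that each edge of $Q$ has both ends in some $X$. A piece is \textit{sparse} if $\diam Q\le8\Delta$ and $V(Q)$ is covered by at most $4a\Delta/\rho$ balls of radius $5\rho$.
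\end{definition}

Content is length as seen at resolution $\rho$. The \textit{radii} of the stage are $10\rho,20\rho,40\rho,\dots$, up to the first that is at least $8\Delta$. For each $r$, fix a maximal set $N_r\subseteq V(Q)$ with pairwise distances greater than $r$. Put $c=2c_0+2$ and $R=10c\rho$.

\begin{definition}[Simple split]
A split of a sparse piece is \textit{simple} if it has at most $A$ children and there is a labeling $\chi$ of $V(Q)$ by children such that:
\begin{itemize}
\item[(S1)] $Q_i$ contains every vertex of $Q$ within distance $R$ of $\chi^{-1}(i)$;
\item[(S2)] there are at most $A$ \textit{mixed pairs}. These are the pairs $(r,x)$, with $r$ a radius and $x\in N_r$, for which $\chi$ is not constant on $V(Q)\cap B(x,cr)$.
\end{itemize}
\end{definition}

The next three lemmas provide all the splits we need.

\begin{lemma}[Flat pieces]\label{lem:flat}
Suppose $(Q,Z)$ fits stage $j$, $\diam Q>\theta\Delta$ and $H(Q)\le\diam Q+\theta^2\Delta$. Then it is sparse and has a simple split into pieces fitting stage $j+1$, of price $\mathcal{O}(\theta^p|Q|)$.
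\end{lemma}

\begin{lemma}[Sparse pieces]\label{lem:sparse}
Every sparse piece has a simple split into pieces fitting stage $j+1$, of price $\mathcal{O}(\Delta/a+a^6\theta^p|Q|)$.
\end{lemma}

\begin{lemma}[Dense pieces]\label{lem:dense}
Suppose $(Q,Z)$ fits stage $j$ and $H(Q)>a\Delta$, and let $W$ be a wedge. Then $\TT$ has a partition into $\mathcal{O}(H(Q)/(a\Delta))$ wedges $W_i$, each contained in or disjoint from $W$. Moreover, $(Q,Z)$ has a split of price $\mathcal{O}(H(Q)/a)$ into sparse pieces $(Q_i,Z)$ with $V(Q)\cap[W_i]\subseteq V(Q_i)$.
\end{lemma}

Let $T$ be a connected subgraph of $G$. We define its \textit{hierarchy}, in which each piece carries a wedge. Stage $0$ consists of $T$, with one arbitrary terminal and the wedge $\TT$. A piece at stage $j<J$ produces pieces at stage $j+1$ by the first applicable rule:
\begin{enumerate}
\item If $\diam Q\le\theta\Delta$, keep the piece.
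\item If $H(Q)\le\diam Q+\theta^2\Delta$, apply Lemma \ref{lem:flat}.
\item If $H(Q)\le a\Delta$, the piece is sparse by Lemma \ref{lem:nets}. Apply Lemma \ref{lem:sparse}.
\item Otherwise apply Lemma \ref{lem:dense} with the piece's wedge. Give $Q_i$ the wedge $W_i$, and apply Lemma \ref{lem:sparse} to each $Q_i$.
\end{enumerate}
Children of a simple split inherit their parent's wedge.

\begin{theorem}[Structure theorem]\label{thm:structure}
The pieces at stage $J$ have at most $(1+\mathcal{O}(1/p))|T|$ edges in total.
\end{theorem}

The reason is that Rules 3 and 4 occur only when the sum of the diameters of the pieces is about to grow, and this sum never exceeds their total length.

\subsection{Dynamic programming over regions}

The algorithm does not know the hierarchy. It constructs a family of regions rich enough to follow it.

For each stage $j<J$ and vertex $x$, draw an independent exponential variable $\xi_{j,x}$ of rate $3\ln n/\rho_j$. The \textit{center} $\lambda_j(v)$ is the vertex $x$ maximizing $\xi_{j,x}-\dist(x,v)$. Order the vertices lexicographically by $(\lambda_0(v),\lambda_1(v),\dots)$, breaking ties arbitrarily.

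Apply Fact \ref{fact:univ} with $\Sigma=[A]\cup\{*\}$ and $q=\lceil c_0(A+1)\rceil$, where $X$ is the disjoint union of the $\Pi_r$ over the radii of stage $j$. Each resulting map defines a \textit{coloring} $\psi:V(G)\to[A]$. To find $\psi(v)$, read the symbols of the parts containing $\lambda_j(v)$, from the largest radius down, and return the first symbol other than $*$. Return $1$ if there is none.

\begin{lemma}[Colorings realize simple splits]\label{lem:color}
Suppose $\dist(v,\lambda_j(v))\le\rho_j$ for all $v$. For every simple split at stage $j$, some coloring $\psi$ satisfies $v\in V(Q_{\psi(v)})$ for all $v\in V(Q)$.
\end{lemma}

Let $\mathcal{F}_j$ consist of the preimages of subsets of $[A]$ under the colorings of stage $j$. A \textit{region} is a set
\begin{equation}\label{eq:region}
[W]\cap[W']\cap I\cap F_1\cap\dots\cap F_{2p},
\end{equation}
where $W,W'$ are wedges, $I$ is a possibly empty interval of the vertex order, and each $F_i$ lies in $\bigcup_j\mathcal{F}_j$. There are $2^{\poly(p)}n^{\mathcal{O}(1)}$ regions.

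A \textit{state} $(U,Z,b)$ consists of a region, a set of one to eight vertices, and an integer $0\le b\le(1+\eps)mb_0$. A \textit{witness of value $x$} for it is a connected subgraph with at most $b$ edges that contains $Z$ and has weight at least $x$ inside $U$. Algorithm \ref{alg} keeps, for each state, the witness of largest value recorded so far.

\begin{algorithm}[ht]
\caption{Heaviest connected subgraph in a planar graph}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\GG$, $w$, $b_0$ and $\eps$
\STATE construct $G$, sample the centers, and list the regions \eqref{eq:region}
\FOR{each state $(U,Z,b)$ and vertex $v$}
\STATE if a minimum Steiner tree on $Z\cup\{v\}$ has at most $b$ edges, record it with value $w(\{v\}\cap U)$
\ENDFOR
\FOR{$J(n+|V(\TT)|+A+3)$ rounds}
\FOR{all states $(U,Z,b)$ and all pairs of witnessed states $(U_1,Z_1,b_1)$, $(U_2,Z_2,b_2)$}
\IF{$U_1,U_2$ are disjoint subsets of $U$, $Z_1\cap Z_2\ne\emptyset$, $Z\subseteq Z_1\cup Z_2$ and $b_1+b_2\le b$}
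\STATE record the union of the two witnesses for $(U,Z,b)$, with the sum of their values
\ENDIF
\ENDFOR
\ENDFOR
\STATE \textbf{Return} the original vertices and fully used original edges of the best witness
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis and sensing results}

Let $S(\bm z)$ be the output of Theorem \ref{thm:oracle} for $w(i)=z_i^2$. Put $\bm v(\bm z)=C\bm z_{S(\bm z)}/\|\bm z_{S(\bm z)}\|_2$, with $\bm v(\bm 0)=(C,0,\dots,0)$. The statements below hold when all oracle calls succeed. Their proofs are the standard exact-oracle arguments \cite{Jaggi,GW,BCDH}, which now apply.

\subsection{Convergence rates of FW-type methods}

\begin{corollary}\label{cor:fw}
Let $f$ be convex and $L$-smooth on the Euclidean ball of radius $C$. Let $\bm x^*$ solve \eqref{eq:gsco} and put $h(\bm x)=f(\bm x)-f(\bm x^*)$. Starting from $\bm x_0\in\DD$, set $\bm x_{t+1}=\bm x_t+\eta_t(\bm v(\bm z_t)-\bm x_t)$. In both cases below, $\bm x_t\in\DD^+$.
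\begin{enumerate}
\item If $\eta_t=2/(t+2)$ and $\bm z_t=-\nabla f(\bm x_t)$, then $h(\bm x_t)\le8LC^2/(t+2)$ for $t\ge1$.
\item Suppose $f$ is $\mu$-strongly convex on the ball and $\|\bm x^*\|_2=C$. If $\eta_t=\mu/L$ and $\bm z_t=\bm x_t-\nabla f(\bm x_t)/(L\eta_t)$, then $h(\bm x_t)\le(1-\mu/L)^th(\bm x_0)$.
\end{enumerate}
\end{corollary}

\subsection{Case study: Graph-structured linear sensing}

\begin{corollary}\label{cor:sensing}
Let $\bm y=\bm\Phi\tilde{\bm x}+\bm e$, with $\tilde{\bm x}$ supported on a member of $\MM(s,g)$. Suppose $\big|\|\bm\Phi\bm u\|_2^2-\|\bm u\|_2^2\big|\le\nu\|\bm u\|_2^2$ for all $\bm u$ supported on a union of three members of $\MM^+$, where $\nu<1/2$. Set $\bm x_0=\bm0$, $\bm z_t=\bm x_t+\bm\Phi^\top(\bm y-\bm\Phi\bm x_t)$ and $\bm x_{t+1}=(\bm z_t)_{S(\bm z_t)}$. Then
\[
\|\bm x_t-\tilde{\bm x}\|_2\le(2\nu)^t\|\tilde{\bm x}\|_2+\frac{2\sqrt{1+\nu}}{1-2\nu}\|\bm e\|_2 .
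\]
\end{corollary}

\section{Discussion and Conclusion}

On planar graphs, the gap of the graph-structured LMO can be closed by an arbitrarily small enlargement of the support, in time polynomial with a fixed exponent. The same algorithm gives an EPTAS for planar $k$-MST.

The result is theoretical: the exponent and the constants are large. The algorithm is randomized, and unlike Le's PTAS it does not cover all minor-free graphs. We also do not obtain an efficient $(1-\eps)$-approximate DMO that preserves both $s$ and $g$ when $g<1/\eps$. These extensions, and a nearly linear running time, are left open.

\begin{thebibliography}{99}\small
\bibitem{AYZ} N. Alon, R. Yuster, U. Zwick. Color-coding. \textit{J. ACM}, 1995.
\bibitem{Arora} S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. \textit{J. ACM}, 1998.
\bibitem{BCDH} R. Baraniuk, V. Cevher, M. Duarte, C. Hegde. Model-based compressive sensing. \textit{IEEE Trans. Inf. Theory}, 2010.
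\bibitem{BGK} Y. Bartal, L.-A. Gottlieb, R. Krauthgamer. The traveling salesman problem: low-dimensionality implies a polynomial time approximation scheme. \textit{SIAM J. Comput.}, 2016.
\bibitem{Bateni} M. Bateni, C. Chekuri, A. Ene, M. Hajiaghayi, N. Korula, D. Marx. Prize-collecting Steiner problems on planar graphs. \textit{SODA}, 2011.
\bibitem{BP} M. Bern, P. Plassmann. The Steiner problem with edge lengths 1 and 2. \textit{Inf. Process. Lett.}, 1989.
\bibitem{Blum} A. Blum, S. Chawla, D. Karger, T. Lane, A. Meyerson, M. Minkoff. Approximation algorithms for orienteering and discounted-reward TSP. \textit{SIAM J. Comput.}, 2007.
\bibitem{BKM} G. Borradaile, P. Klein, C. Mathieu. An $O(n\log n)$ approximation scheme for Steiner tree in planar graphs. \textit{ACM Trans. Algorithms}, 2009.
\bibitem{BLT} C. Busch, R. LaFortune, S. Tirthapura. Sparse covers for planar graphs and graphs that exclude a fixed minor. \textit{Algorithmica}, 2014.
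\bibitem{Chang} H.-C. Chang, V. Cohen-Addad, J. Conroy, H. Le, M. Pilipczuk, M. Pilipczuk. Embedding planar graphs into graphs of treewidth $O(\log^3n)$. arXiv:2411.00216.
\bibitem{CEK} C. Chekuri, A. Ene, N. Korula. Prize-collecting Steiner tree and forest in planar graphs. arXiv:1006.4357.
\bibitem{CA} V. Cohen-Addad. Bypassing the surface embedding: approximation schemes for network design in minor-free metrics. \textit{STOC}, 2022.
\bibitem{CLPP} V. Cohen-Addad, H. Le, M. Pilipczuk, M. Pilipczuk. Planar and minor-free metrics embed into metrics of polylogarithmic treewidth with expected multiplicative distortion arbitrarily close to 1. arXiv:2304.07268.
\bibitem{DW} S. Dreyfus, R. Wagner. The Steiner problem in graphs. \textit{Networks}, 1971.
\bibitem{GW} D. Garber, N. Wolf. Frank-Wolfe with a nearest extreme point oracle. \textit{COLT}, 2021.
\bibitem{GJ} M. Garey, D. Johnson. The rectilinear Steiner tree problem is NP-complete. \textit{SIAM J. Appl. Math.}, 1977.
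\bibitem{Garg} N. Garg. Saving an epsilon: a 2-approximation for the $k$-MST problem in graphs. \textit{STOC}, 2005.
\bibitem{HIS} C. Hegde, P. Indyk, L. Schmidt. A nearly-linear time framework for graph-structured sparsity. \textit{ICML}, 2015.
\bibitem{Jaggi} M. Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. \textit{ICML}, 2013.
\bibitem{Jones} P. Jones. Rectifiable sets and the traveling salesman problem. \textit{Invent. Math.}, 1990.
\bibitem{Le} H. Le. Planar graphs embed into graphs with treewidth $O(\log n/\epsilon)$. arXiv:2611.31072, 2026.
\bibitem{LT} R. Lipton, R. Tarjan. A separator theorem for planar graphs. \textit{SIAM J. Appl. Math.}, 1979.
\bibitem{MPVX} G. Miller, R. Peng, A. Vladu, S. C. Xu. Improved parallel algorithms for spanners and hopsets. \textit{SPAA}, 2015.
\bibitem{MPX} G. Miller, R. Peng, S. C. Xu. Parallel graph decompositions using random shifts. \textit{SPAA}, 2013.
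\bibitem{Mitchell} J. Mitchell. Guillotine subdivisions approximate polygonal subdivisions. \textit{SIAM J. Comput.}, 1999.
\bibitem{NSS} M. Naor, L. Schulman, A. Srinivasan. Splitters and near-optimal derandomization. \textit{FOCS}, 1995.
\bibitem{ZS} B. Zhou, Y. Sun. Approximate Frank-Wolfe algorithms over graph-structured support sets. \textit{ICML}, 2022. arXiv:2107.00472.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Auxiliary lemmas}

\begin{lemma}[Nets]\label{lem:nets}
Let $Q$ be a connected subgraph.
\begin{enumerate}
\item[(a)] We have $\diam Q\le H(Q)\le|Q|$ and $|N_{3\rho}|\le\max\{1,H(Q)/\rho\}$. In particular, $Q$ is sparse if $\diam Q\le\Delta$ and $H(Q)\le a\Delta$.
\item[(b)] If $Q$ is sparse and $10\rho\le r\le16\Delta$, then $|N_r|=\mathcal{O}(a\Delta/r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Using each edge as a set gives $H(Q)\le|Q|$. Fix an optimal family and a vertex $x$ of $Q$. Say that a set \textit{crosses} the level $t\in\mathbb{Z}+\frac12$ if $\dist(x,\cdot)$ takes values on both sides of $t$ on it. A set $X$ crosses at most $\diam X$ levels. Every level between $0$ and $\max_{v\in V(Q)}\dist(x,v)$ is crossed by an edge of $Q$, and hence by a set of the family. Taking $x$ in a diametral pair gives $H(Q)\ge\diam Q$.

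If $|N_{3\rho}|\ge2$, the same count shows that the sets meeting $B(x,\rho)$ have total diameter at least $\rho$, for each $x\in N_{3\rho}$. No set meets two of these balls.

(b) Assume $|N_r|\ge2$. For each $x\in N_r$, connectivity provides vertices of $Q$ at distances $0,11\rho,22\rho,\dots$ from $x$, up to $(r-10\rho)/2$. This gives at least $r/(44\rho)$ vertices per $x$. All chosen vertices are pairwise more than $10\rho$ apart, so there are at most $4a\Delta/\rho$ of them.
\end{proof}

\begin{lemma}[Exponential shifts; cf.\ \cite{MPX,MPVX}]\label{lem:shift}
Give the vertices $x$ of a set $N$ independent exponential shifts $\xi_x$ of rate $\beta$. Send each vertex $v$ to the center $x\in N$ maximizing $\xi_x-\dist(x,v)$. This center is within $\dist(v,N)+\max_x\xi_x$ of $v$. A fixed set of diameter $D$ uses at most $e^{2\beta D}$ centers in expectation, and uses two or more with probability at most $4\beta D$.
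\end{lemma}

\begin{proof}
For the first claim, compare with the nearest vertex of $N$. Next fix $v_0$ in the set and put $Y_x=\xi_x-\dist(x,v_0)$. If $x$ is used, then $Y_x\ge\max_{y\ne x}Y_y-2D$. For every real $u$, we have $\Pr(\xi_x\ge u-2D)\le e^{2\beta D}\Pr(\xi_x\ge u)$. Conditioning on the other shifts, $x$ is therefore used with probability at most $e^{2\beta D}\Pr(v_0\text{ is sent to }x)$. Sum over $x$. Finally, $\min\{1,e^{2\beta D}-1\}\le4\beta D$.
\end{proof}

\begin{lemma}[Cutting trees]\label{lem:tree}
\mbox{}
\begin{enumerate}
\item[(a)] Let $Y$ be a nonempty set of nodes of a tree. Let $Y'$ consist of $Y$ and the nodes of degree at least three in the subtree spanned by $Y$. Delete the edges of that subtree incident with $Y'$. Then $|Y'|\le2|Y|$ and at most $4|Y|$ edges are deleted. Each remaining component either has exactly one node of $Y'$, at which all its deleted edges end, or has no such node and is incident with two deleted edges.
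\item[(b)] Suppose the nodes of $\TT$ have nonnegative loads at most $b$, with total $X\ge b$. Given a wedge $W$, one can partition $\TT$ into $\mathcal{O}(X/b)$ wedges of load at most $3b$, each contained in or disjoint from $W$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The spanned subtree has all its leaves in $Y$, so $|Y'|\le2|Y|$. It is a subdivision of a tree on $Y'$. We delete the first and last edge of each subdividing path, which gives the stated components.

(b) Root $\TT$ at a leaf. Working upwards, cut the edge above a node whenever its remaining subtree has load at least $b$. There are at most $X/b$ cuts, and all components have load at most $3b$. Apply (a) to the root together with both ends of every cut edge and of every boundary edge of $W$. All these edges are deleted. Since degrees are at most three, every resulting component is a wedge.
\end{proof}

Given a labeling $\chi$ of $V(Q)$, call an edge of $Q$ \textit{ambiguous} if it has an end $v$ for which $\chi$ is not constant on $V(Q)\cap B(v,2R)$.

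\begin{lemma}[Thickening]\label{lem:thick}
Suppose each child $Q_i$ contains $\chi^{-1}(i)$, and there are $e$ ambiguous edges. Then (S1) can be enforced by adding at most $2e$ edges to each child. Children stay connected, and their diameters grow by at most $4R+2$.
\end{lemma}

\begin{proof}
Let $S=\chi^{-1}(i)$, which we may assume nonempty. Let $X$ consist of the vertices of $Q$ outside $S$ and within $2R$ of $S$. The edges of $Q$ incident with $X$ are ambiguous. Consider a component of the graph they form that contains some $v\in X$ within $R$ of $S$.

A path in $Q$ from $v$ to $S$ stays in this component until it leaves $X$. So the component either meets $S$ or has at least $R$ edges. Add it to $Q_i$, and in the second case also add a shortest path from $v$ to $S$. Doing this for all such components adds at most $2e$ edges, all within $2R+1$ of $S$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:flat}}

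The piece is sparse by Lemma \ref{lem:nets}(a). Put $D=\diam Q$ and $\varphi=\dist(u,\cdot)$, where $u$ belongs to a diametral pair. Fix a family attaining $H(Q)$. Each of the $D$ levels in $(0,D)$ is crossed by a set of the family, and there are at most $D+\theta^2\Delta$ crossings in total. Thus all but at most $\theta^2\Delta$ levels are crossed by exactly one set.

\paragraph{Choosing cuts.} Call a level $t$ \textit{admissible} if it is crossed by exactly one set and $|t-\varphi(z)|\ge2\theta^2\Delta$ for all $z\in Z$. At most $17\theta^2\Delta$ levels in $(0,D)$ are inadmissible. Put $\sigma=\theta\Delta/10=100\theta^2\Delta$. For every $i\ge1$ with $(2i+1)\sigma\le D$, choose $t_i$ uniformly among the at least $\sigma/2$ admissible levels in $(2i\sigma,(2i+1)\sigma)$.

The cuts divide $V(Q)$ into $\mathcal{O}(1)$ slabs, each of $\varphi$-width at most $3\sigma$. Label each vertex by its slab. All edges crossing $t_i$ lie in one set of diameter at most $\rho$. Let $x_i$ be an end of one of them.

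\paragraph{The children.} The child of a slab contains the subgraph of $Q$ induced on the slab and the edges crossing its upper cut. For each edge crossing a bounding cut $t_i$, it also contains a shortest path from the end in the slab to $x_i$. Its terminals are these one or two vertices $x_i$ and the members of $Z$ in the slab.

A path of $Q$ that leaves a slab and returns must return through the same cut. Such an excursion can be rerouted through $x_i$, so each child is connected. Consecutive children share a terminal, so we have a split.

The same observation shows that any two vertices of a slab are joined by a chain of intersecting sets of the family, each meeting the slab. At least $D-3\sigma-2\rho-1$ levels are crossed only by sets that miss the slab. Hence the sets meeting it have total diameter at most $\theta^2\Delta+3\sigma+2\rho+1$. Each child therefore has diameter at most $\theta\Delta/2$.

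Since the parent fits stage $j$, a child contains at most two members of $Z$. Each $x_i$ is more than $\theta^2\Delta$ from $Z$ and from the other $x_l$. So each child fits stage $j+1$, and still does after thickening.

\paragraph{Price and mixed pairs.} A ball of radius $r\ge1$ contains two labels with probability $\mathcal{O}(r/\Delta)$. The expected numbers of crossing edges and ambiguous edges are thus $\mathcal{O}(|Q|/\Delta)$ and $\mathcal{O}(\rho|Q|/\Delta)$. There are $\mathcal{O}(p)$ radii, so Lemma \ref{lem:nets}(b) bounds the expected number of mixed pairs by $\mathcal{O}(ap)$.

By Markov's inequality, some choice makes all three numbers at most four times their expectations. Then (S2) holds. Each crossing edge costs at most $2\rho$. Lemma \ref{lem:thick} gives (S1), at a total price of $\mathcal{O}(\rho|Q|/\Delta)$. \qed

\subsection{Proof of Lemma \ref{lem:sparse}}

Put $\ell=\Delta/a^3$ and $\gamma=\Delta/a^6$. For large $K$ we have $4R\le\gamma$.

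\paragraph{Cells.} Apply Lemma \ref{lem:shift} with centers $N_\ell$ and rate $\beta=a/\ell$. This partitions $V(Q)$ into \textit{cells}. An edge of $Q$ is \textit{crossing} if its ends lie in different cells. For $x\in N_{10\rho}$, put $B_x=V(Q)\cap B(x,11\rho)$. Some outcome has all of the following properties.
\begin{enumerate}
\item[(i)] Every cell has diameter at most $4\ell$.
\item[(ii)] There are $\mathcal{O}(a^4|Q|/\Delta)$ crossing edges.
\item[(iii)] There are $\mathcal{O}(a^4\theta^p|Q|)$ edges with an end $v$ such that $B(v,2R)$ meets two cells.
\item[(iv)] There are $\mathcal{O}(a^5)$ pairs of a vertex $x\in N_{10\rho}$ and a cell such that $B_x$ meets this cell and another.
\item[(v)] There are $\mathcal{O}(a^5p)$ pairs of a radius $r$ and a vertex $x\in N_r$ such that $B(x,cr)$ meets two cells.
\end{enumerate}
Indeed, $|N_\ell|=\mathcal{O}(a^4)$. So all shifts are at most $\ell$ with probability $1-\mathcal{O}(a^4e^{-a})\ge0.9$, which gives (i). Bounds (ii) and (iii) hold in expectation by Lemma \ref{lem:shift}. The expectation in (iv) is at most $2|N_{10\rho}|(e^{44\beta\rho}-1)=\mathcal{O}(a\Delta\beta)=\mathcal{O}(a^5)$. Each radius contributes $\mathcal{O}(a\Delta/r)\cdot\mathcal{O}(\beta r)$ to the expectation in (v). Now apply Markov's inequality with factor $10$ to (ii)--(v).

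\paragraph{Groups.} We build a separate graph for each cell, starting from the subgraph of $Q$ induced on it. For each crossing edge $uv$, choose $x\in N_{10\rho}$ with $u,v\in B_x$. Add a shortest $u$--$x$ path to the graph of $u$'s cell, and a shortest $v$--$x$ path to the graph of $v$'s cell. Add $uv$ to one of the two graphs. By (ii), the paths cost $\mathcal{O}(a^4\theta^p|Q|)$.

Unless there is only one cell, every component of a cell's graph now contains such a vertex $x$. By (iv), there are $\mathcal{O}(a^5)$ components in total. While two vertices of a cell are within distance $\gamma$ but in different components of its graph, join them by a shortest path. This costs $\mathcal{O}(a^5\gamma)=\mathcal{O}(\Delta/a)$.

Call the resulting components \textit{groups}. Each has diameter at most $5\ell$. The \textit{home} of $v\in V(Q)$ is the group of its own cell that contains it. By construction,
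\begin{equation}\label{eq:home}
\text{vertices of one cell that are within distance $\gamma$ have the same home.}
\end{equation}

\paragraph{The children.} The intersection graph of the groups is connected. Root a spanning tree of it, and put $b=\lfloor\theta\Delta/(100\ell)\rfloor=\Theta(a^3)$. Working upwards, cut the edge above a group whenever its remaining subtree has height $b$. Each cut removes at least $b$ groups, so there are $\mathcal{O}(a^2)$ cuts.

Let $Y$ consist of both ends of each cut edge and the homes of the terminals. Apply Lemma \ref{lem:tree}(a). It deletes $\mathcal{O}(a^2)$ edges, including all cut edges. For each deleted edge, choose a vertex common to its two groups and call it a \textit{joint}.

The union of the groups in each remaining component is a child, of diameter at most $5\ell(2b+1)\le\theta\Delta/2$. If the component has no node of $Y'$, its terminals are its two joints. If it has a node $\Gamma\in Y'$, its only terminal is an arbitrary vertex $z_\Gamma$ of $\Gamma$. In this case we add further children. For each joint $y$ of a deleted edge at $\Gamma$, and each $y\in Z$ with home $\Gamma$, add a shortest $y$--$z_\Gamma$ path with its ends as terminals. These paths cost $\mathcal{O}(a^2\ell)=\mathcal{O}(\Delta/a)$.

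We obtain a split into $\mathcal{O}(a^2)$ children with at most two terminals each. Label each vertex of $Q$ by the child formed from the component containing its home.

\paragraph{Simplicity.} If $2cr\le\gamma$, then by \eqref{eq:home} every mixed pair $(r,x)$ is counted in (v). The larger radii contribute at most $\sum_{r>\gamma/(2c)}|N_r|=\mathcal{O}(a^7)$ pairs. This proves (S2).

Likewise, all ambiguous edges are counted in (iii). Lemma \ref{lem:thick} enforces (S1) at a further price of $\mathcal{O}(a^6\theta^p|Q|)$. Diameters remain at most $\theta\Delta$, so all children fit stage $j+1$. \qed

\subsection{Proof of Lemma \ref{lem:dense}}

Load each node of $\TT$ with the number of vertices of $N_{3\rho}$ assigned to it. The total load is at most $H(Q)/\rho$ by Lemma \ref{lem:nets}(a). Put $b=a\Delta/\rho$, and pad the total load up to $b$ if necessary. Lemma \ref{lem:tree}(b) gives $\mathcal{O}(H(Q)/(a\Delta))$ wedges $W_i$ of load at most $3b$, each contained in or disjoint from $W$.

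Fix $z\in Z$. For each boundary path of $W_i$ that meets $B(z,2\Delta)$, take the subpath between its first and last vertices in this ball, and call it a \textit{wall}. A wall is a shortest path, so it has length at most $4\Delta$ and lies in $B(z,4\Delta)$. Let $Q_i$ consist of:
\begin{itemize}
\item the edges of $Q$ assigned to $W_i$;
\item the walls of $W_i$;
\item shortest paths from $z$ to each wall and to each terminal.
\end{itemize}
The added paths have total length at most $57\Delta$. Each edge of $Q$ is assigned once, so the price is $\mathcal{O}(H(Q)/a)$. Also $\diam Q_i\le8\Delta$.

Let $v\in V(Q)$ lie in a bag of $W_i$. If $v$ also lies in a bag outside $W_i$, it is on a wall by \eqref{eq:wedge}. Otherwise all its edges are assigned to $W_i$, and all its neighbors lie in bags of $W_i$. A path in $Q$ from $v$ to $z$ therefore stays in $Q_i$ until it reaches a wall or $z$. Hence $Q_i$ is connected and contains $V(Q)\cap[W_i]$.

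For sparsity, take the same $v$ and some $x\in N_{3\rho}$ within $3\rho$ of it. If $x\notin[W_i]$, then by \eqref{eq:wedge} a shortest $v$--$x$ path meets a boundary path inside $B(z,2\Delta)$. So $v$ is within $3\rho$ of either $N_{3\rho}\cap[W_i]$ or a wall. The added paths are covered by $\mathcal{O}(\Delta/\rho)$ balls of radius $\rho$. Thus $3b+\mathcal{O}(\Delta/\rho)\le4a\Delta/\rho$ balls of radius $5\rho$ cover $Q_i$. \qed

\subsection{Proof of Theorem \ref{thm:structure}}

Let $M_j$ and $D_j$ be the sums of $|Q|$ and $\diam Q$ over the pieces at stage $j$. Children cover their parent's edges, so $D_j\le M_j\le M_J$. Set $D_j=M_J$ for $j>J$.

Write $E(Q)=H(Q)-\diam Q\ge0$. Under Rule 3, $\Delta\le\theta^{-2}E(Q)$. Under Rule 4, $H(Q)\le2E(Q)$. The three splitting lemmas therefore give
\begin{equation}\label{eq:growth}
M_{j+1}-M_j\le\mathcal{O}(1/a)\sum_{Q\text{ at stage }j}E(Q)+\mathcal{O}(a^6\theta^p)M_J .
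\end{equation}

If $j+p\le J$, the descendants of $Q$ at stage $j+p$ cover its edges and have diameter at most $\rho_j$. They form an admissible family in the definition of $H(Q)$, so $\sum_QH(Q)\le D_{j+p}$. If $j+p>J$, the same inequality follows from $H(Q)\le|Q|$. Consequently
\[
\sum_{j=0}^{J-1}\ \sum_{Q\text{ at stage }j}E(Q)\le\sum_{j=0}^{J-1}(D_{j+p}-D_j)\le pM_J .
\]
Summing \eqref{eq:growth} gives $M_J-|T|\le\mathcal{O}(p/a+Ja^6\theta^p)M_J$. Since $a=p^2$ and $J=\mathcal{O}(2^p)$, the coefficient is $\mathcal{O}(1/p)$. Rearranging proves the theorem. \qed

\subsection{Proof of Lemma \ref{lem:color}}

For a part $P\in\Pi_r$, let $V_P=\{v\in V(Q):\lambda_j(v)\in P\}$. We choose a symbol for each part with $V_P\ne\emptyset$. If $\chi$ is constant on $V_P$, choose that label. Otherwise choose $*$, except at the smallest radius, where we choose any label occurring on $V_P$.

With these symbols, $\psi(v)$ is the label of a vertex within $10c_0\rho+2\rho\le R$ of $v$. By (S1), $v\in V(Q_{\psi(v)})$.

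It remains to count the parts read when evaluating $\psi$ on $V(Q)$. At the largest radius $r$, all centers $\lambda_j(v)$ lie in one ball of radius $2r$. So at most $c_0$ parts are read there.

Suppose $v$ reads a part at a smaller radius $r$. Its part at radius $2r$ has symbol $*$, so a vertex with a different label lies within $2c_0r+2\rho$ of $v$. Choose $x\in N_r$ within $r$ of $v$. Then $(r,x)$ is mixed and $\lambda_j(v)\in B(x,2r)$. Each mixed pair thus accounts for at most $c_0$ parts.

In total at most $c_0(A+1)$ parts are read. The universal family contains a map that agrees with our symbols on all of them. \qed

\subsection{Proof of Theorem \ref{thm:main}}

\paragraph{Soundness and time.} Two merged witnesses share a vertex and collect weight in disjoint regions. So every recorded witness is valid. The output is connected in $\GG$ and has at most $(1+\eps)b_0$ edges.

Minimum Steiner trees on at most nine terminals take polynomial time \cite{DW}. The numbers of states and rounds are at most $2^{\poly(p)}n^{\mathcal{O}(1)}$, and $n\le2^{\mathcal{O}(p)}d$. This gives the stated running time.

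\paragraph{Cost of the hierarchy.} Let $T$ be the subdivision of an optimal subgraph, so $|T|\le mb_0$. Fix its hierarchy, which does not depend on the centers. For a piece $Q$ at stage $j<J$, let $\kappa(Q)$ be the number of values of $\lambda_{j-2p}$ on $V(Q)$. Put $\kappa(Q)=1$ if $j<2p$. Define
\[
b(Q)=|Q|\ \text{ at stage }J,\qquad b(Q)=\kappa(Q)\sum_{Q'}b(Q')\ \text{ at stage }j<J,
\]
where $Q'$ ranges over the pieces that $Q$ produces at stage $j+1$.

Since $\diam Q\le\Delta_j=\theta^p\rho_{j-2p}$, Lemma \ref{lem:shift} gives $\mathbb{E}\,\kappa(Q)\le\exp(6\theta^p\ln n)$. The factors along a chain of ancestors use independent shifts. By Theorem \ref{thm:structure},
\[
\mathbb{E}\,b(T)\le\exp(6J\theta^p\ln n)M_J\le(1+\mathcal{O}(1/p))|T| .
\]
Also $b(T)\ge|T|$. For large $K$, Markov's inequality gives $b(T)\le(1+\eps)|T|$ with probability at least $3/4$. Moreover, all shifts satisfy $\xi_{j,x}\le\rho_j$ with probability at least $1-Jn^{-2}\ge3/4$. In that case Lemma \ref{lem:color} applies at every stage. Assume both events hold.

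\paragraph{The induction.} Consider a piece $(Q,Z)$ at stage $j$ with wedge $W$. Call a region \textit{standard} for it if it has the form
\[
U=[W]\cap I\cap F_{j-2p}\cap\dots\cap F_{j-1},\qquad F_i\in\mathcal{F}_i,
\]
where $I$ is empty or is a class of vertices with equal $\lambda_0,\dots,\lambda_{j-2p-1}$. Terms with negative indices are omitted.

We claim that for every standard $U$, the algorithm records a value of at least $w(V(Q)\cap U)$ for the state $(U,Z,b(Q))$. Taking $Q=T$ and $U=V(G)$ proves the theorem.

Merging with a trivial state $(\emptyset,\{z\},0)$ lets us enlarge a region, increase a budget or forget terminals. We do so without comment. At stage $J$, the piece has at most one original vertex, so the initialization proves the claim. For $j<J$ we proceed in three steps.

\textit{1) Forgetting the oldest coloring.} Skip this step if $j<2p$. Otherwise divide $I$ into classes according to $\lambda_{j-2p}$. At most $\kappa(Q)$ classes meet $Q$. Use a separate copy of $(Q,Z)$ for each such class $I'$, with region $U\cap I'$. If there is no such class, use one copy with empty region.

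The copies can be merged in the vertex order. Each intermediate region is the intersection of $U$ with an interval. Membership in $F_{j-2p}$ depends only on $\lambda_{j-2p}$, so each $I'$ is contained in or disjoint from $F_{j-2p}$. We can therefore drop this set from the description of the copy's region, replacing $I'$ by $\emptyset$ if needed. It remains to handle one copy, with region $U'$ and budget $\sum_{Q'}b(Q')$.

\textit{2) The dense split.} Skip this step unless Rule 4 applies. Give $Q_i$ the region $U'\cap[W_i]$. Either this is empty, or $W_i\subseteq W$ and $W_i$ replaces $W$ in its description. These regions are disjoint. Every vertex of $V(Q)\cap U'$ lies in the child whose region contains it.

To merge the children, root the tree of wedges $W_i$. Absorb into each wedge the completed branches below it, one at a time. The boundary edges of an intermediate subtree are boundary edges of its top wedge. So the subtree is itself a wedge $W'$, and $U'\cap[W']$ has the form \eqref{eq:region}. All these states have terminal set $Z$.

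\textit{3) The simple split.} Let $U''$ be the current region. Under Rule 1 it is standard for the next stage, with $F_j=V(G)$. Otherwise take $\psi$ from Lemma \ref{lem:color} and give child $i$ the region $U''\cap\psi^{-1}(i)$. These regions are disjoint and standard for stage $j+1$. Again, every vertex of the current piece in $U''$ lies in the child whose region contains it. By induction, the children's values sum to at least the required weight.

Root a spanning tree of the intersection graph of the $Z_i$, and absorb completed branches as before. An intermediate set $X$ of children with top child $i$ uses the region $U''\cap\psi^{-1}(X)$. Its terminal set is $Z_i\cup(Z\cap\bigcup_{l\in X}Z_l)$, which has at most eight vertices. Every merge is therefore available to the algorithm.

The three steps take at most $n+|V(\TT)|+A+3$ rounds per stage. This proves the claim. \qed

\subsection{Proof of Corollary \ref{cor:kmst}}

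Let $\ell^*$ be the optimal length. The case $\ell^*=0$ is solved by inspecting the components formed by the zero-length edges. Otherwise, guess the largest edge length $\ell_{\max}$ of an optimal tree and delete all longer edges.

Put $u=\eps\ell_{\max}/d$. Replace each edge of length $\ell$ by a path of $\lfloor\ell/u\rfloor+1$ unit edges, with new vertices of weight zero. The new graph has $\mathcal{O}(d^2/\eps)$ vertices, and the optimal tree has at most $\ell^*/u+d\le(1+\eps)\ell^*/u$ edges in it.

Run Theorem \ref{thm:main} for every budget, and keep the shortest output meeting the quota. A spanning tree of its fully used original edges has length at most $(1+\eps)^2\ell^*$. Rescale $\eps$. \qed

\subsection{Proof of Theorem \ref{thm:oracle}}

We may assume that $\eps\le1/3$ and that $\GG$ is connected. For the latter, link its components in a tree by zero-weight paths of length $3s$, and discard the added vertices from the output. We repeat each call to Theorem \ref{thm:main} often enough that all calls succeed together with probability at least $1/2$.

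\paragraph{Few components.} We first show how to find, in time $2^{\poly(q/\eps)}d^{\mathcal{O}(1)}$, a member of $\MM((1+\eps)^2b,q)$ at least as heavy as every member of $\MM(b,q)$.

Take an optimal set and put $r=\eps b/(c_0q)$. While two of its components are within distance $c_0r$, join them by a shortest path. This adds at most $\eps b$ vertices. Each part of $\Pi_r$ now meets at most one component.

By following an Euler tour, a component with $b_i$ vertices is covered by at most $2b_i/r+1$ balls of radius $r$. So the whole set meets $\mathcal{O}(q/\eps)$ parts. By Fact \ref{fact:univ}, we can list maps $\Pi_r\to[q]$, one of which gives each component its own color.

For each map, color and budget, apply Theorem \ref{thm:main} with the weights of all other colors set to zero. A knapsack dynamic program selects at most one output per color, and the best selection has the required weight and size.

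\paragraph{Many components.} Let $F$ be a spanning forest of an optimal set $S^*$. Put $\tau=\lceil s/(\eps g)\rceil$. Following Baker's shifting technique, divide the BFS layers into bands of $\tau$ layers. For some offset, at most $s/\tau\le\eps g$ edges of $F$ join different bands. Delete them. Now $F$ has at most $(1+\eps)g$ components, each inside one band.

Give each vertex of $F$ load $1$, and one representative of each component additional load $\tau$. The total load is at most $5s/\eps$. For each band, move its loads to the assigned nodes of $\TT$. Each node receives at most $3(1+\tau)\le\tau/\eps^2$.

If the band has load below $\tau/\eps^2$, use the single wedge $\TT$. Otherwise apply Lemma \ref{lem:tree}(b) with $b=\tau/\eps^2$. Bands of the second kind produce $\mathcal{O}(\eps s/\tau)=\mathcal{O}(\eps^2g)$ wedges in total.

For a band and one of its wedges $W$, let $S_W$ consist of the vertices of the band that lie in $S^*\cap[W]$ or on a boundary path of $W$. Each boundary path meets the band in a path with at most $\tau$ vertices. By \eqref{eq:wedge}, a path of $F$ starting in $[W]$ stays in $[W]$ until it meets a boundary path. So each component of $S_W$ contains one of these at most nine paths or is an entire component of $F$.

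It follows that $S_W$ has at most $q_0=9+3/\eps^2$ components. Summed over all bands and wedges, the sets $S_W$ have at most $(1+\mathcal{O}(\eps))s$ vertices and $(1+\mathcal{O}(\eps))g$ components. They collect all the weight of $S^*$ in the disjoint sets $\text{band}\cap[W]$.

\paragraph{The algorithm.} For each offset, band and wedge $W$, keep a table indexed by a vertex budget and a component budget. Initialize the entries with at most $q_0$ components by the first part of the proof, counting only weight in $\text{band}\cap[W]$. Combine entries of two disjoint wedges inside a third by adding budgets and values.

The merging order in Step 2 of the proof of Theorem \ref{thm:main} assembles any partition of $\TT$ into wedges. A final knapsack over the bands gives weight at least $\mathrm{OPT}$, with $(1+\mathcal{O}(\eps))s$ vertices and $(1+\mathcal{O}(\eps))g$ components. Rescale $\eps$. \qed

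\subsection{Proof of Corollary \ref{cor:dmo}}

Apply Theorem \ref{thm:oracle} with $\eps'=\eps/100$, and keep the $g$ heaviest components. The resulting set $S$ has $w(S)\ge(1-\eps')\mathrm{OPT}$. If $|S|\le s$, we are done. Otherwise $\eps's\ge1$.

Root a spanning forest of $S$. Working upwards, mark a vertex and detach its remaining subtree whenever that subtree weighs more than $\eps w(S)/2$. Close the marks in each tree as in Lemma \ref{lem:tree}(a). There are at most $4/\eps$ marks. Removing them leaves components of weight at most $\eps w(S)/2$. Each is adjacent to at most two marks, and at most $4/\eps$ are adjacent to two.

If one of the latter has at least $\eps's$ vertices, delete it. This creates at most one new component. Otherwise, the components adjacent to at most one mark contain at least $s/2$ vertices. Delete them in increasing order of average weight until at least $\eps's$ vertices are gone. This creates no new component and loses at most $(2\eps'+\eps/2)w(S)$.

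In both cases we obtain a member of $\MM(s,g+1)$ of weight at least $(1-\eps)\mathrm{OPT}$. If it has $g+1$ components and $g\ge1/\eps$, delete the lightest. \qed

\subsection{Proofs of Corollaries \ref{cor:fw} and \ref{cor:sensing}}

Theorem \ref{thm:oracle} gives $\langle\bm z,\bm v(\bm z)\rangle\ge\langle\bm z,\bm x\rangle$ for all $\bm x\in\DD$.

For the first FW method, smoothness and convexity give $h(\bm x_{t+1})\le(1-\eta_t)h(\bm x_t)+2LC^2\eta_t^2$. The bound follows by induction.

For the second method, $\bm v(\bm z_t)$ and $\bm x^*$ both have norm $C$. Hence $\|\bm v(\bm z_t)-\bm z_t\|_2\le\|\bm x^*-\bm z_t\|_2$. Expanding this inequality and using smoothness and strong convexity,
\[
h(\bm x_{t+1})\le h(\bm x_t)+\eta_t\langle\nabla f(\bm x_t),\bm x^*-\bm x_t\rangle+\tfrac{L\eta_t^2}{2}\|\bm x^*-\bm x_t\|_2^2\le(1-\tfrac{\mu}{L})h(\bm x_t).
\]

For sensing, put $\bm u=\bm x_{t+1}-\tilde{\bm x}$. The oracle guarantees $\|\bm z_t-\bm x_{t+1}\|_2\le\|\bm z_t-\tilde{\bm x}\|_2$. Therefore
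\[
\|\bm u\|_2^2\le2\langle(\bm I-\bm\Phi^\top\bm\Phi)(\bm x_t-\tilde{\bm x}),\bm u\rangle+2\langle\bm e,\bm\Phi\bm u\rangle\le\big(2\nu\|\bm x_t-\tilde{\bm x}\|_2+2\sqrt{1+\nu}\,\|\bm e\|_2\big)\|\bm u\|_2 .
\]
Iterating proves the bound. \qed

\end{document}
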